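# Competing with All Monotone Bid Tables: Efficient Online Learning for Batch Jobs in the Cloud

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch job with a deadline must repeatedly decide how much to bid for spot instances and when to pay for on-demand ones. A natural rule is a *monotone bid table*: the bid depends arbitrarily on the time and on a market signal, and is nondecreasing in the remaining work. There are exponentially many such tables, and existing learning algorithms for this problem evaluate policies one by one.

We give a polynomial-time algorithm that competes with all of them on adversarial prices with delayed feedback. We assume that every job must be completed and sees at most $n$ offers, that prices take $m$ values in $[0,1]$, and that feedback lags by at most $d$ jobs. For every fixed $\varepsilon$ and fixed number of signals, the average cost per job comes within $\varepsilon n$ of the best table's. When jobs pay only the market price and $n=\Omega(\varepsilon^{-2})$, this takes $d\cdot\mathrm{polylog}\,m$ jobs, independently of $n$. With arbitrary convex Lipschitz costs, visible prices and fractional allocations, it takes $dm\cdot(mn)^{o(1)}$ jobs, and $dm$ are necessary when $n\ge 8m$ is even. Under standard average-case hardness assumptions, monotonicity cannot be dropped and the dependence on $1/\varepsilon$ cannot be made polynomial.

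## 1 Introduction

This paper shows how a cloud customer can efficiently learn to bid almost as well as the best monotone policy in hindsight, with no statistical model of prices. Spot instances are cheap, but their price fluctuates. On-demand instances are expensive, but always available. A job with a deadline has to combine the two without knowing what the market will do next.

Menache, Shamir and Jain [13] cast this as online learning. Their algorithm keeps a weight for each candidate policy and replays every policy on every finished job. Its running time is linear in the number of policies, so they use a few hundred hand-designed ones. They regard an exhaustive search of the policy space as out of reach, and leave exponentially large policy sets as an open direction.

The natural large set consists of tables that prescribe a bid for each time, market signal and amount of remaining work. We impose one condition: with everything else equal, more remaining work never lowers the bid. For a job that pays the market price, this class contains the optimal policy for every Markov model of signals and prices, including time-varying models. Competing with the class therefore means competing with all those models at once, without trusting any of them. On this class, the algorithm of [13] takes exponential time, and its guarantee needs a number of jobs at least linear in the length of a job's window.

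We remove both obstacles for every fixed accuracy. Our algorithm is gradient descent with an explicit kernel on price histories. When jobs pay only the market price, the number of jobs it needs does not depend on the window length (Theorem 1). When jobs also have convex overheads, such as the cost of restarting instances, that number is optimal up to a subpolynomial factor (Theorems 2 and 3). The second result allows fractional allocations and assumes that the current price is visible. In contrast, competing with non-monotone tables is as hard as learning parity with noise (Theorem 3).

The main step is structural. A table's decision can depend discontinuously on the entire history. We show that every monotone table is nevertheless imitated by low-degree polynomials, on most of its decisions and on *every* price sequence.

These are complexity results. The constants in our bounds are very large, and we make no empirical claims.

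## 2 Background and System Model

We first describe jobs and costs, and then the policies and the notion of regret.

**Offers.** An offer is an opportunity to run one instance for one time slot. A job with $D$ slots and parallelism bound $c$ sees $cD$ offers in order. An offer is a pair $\sigma=(\kappa,p)$. The price $p$ is the smaller of the spot and on-demand prices, and lies in a known set of $m\ge2$ values in $[0,1]$. Thus bidding 1 always secures an instance. The signal $\kappa\in\{1,\dots,K\}$ is side information, such as a market regime or the last price.

**Jobs.** We number offers so that every job's last offer has index $n\ge16$. A job has a first index $t_0$ and an integer size $1\le z\le n-t_0+1$, both known on arrival. Its offers $\sigma_{t_0},\dots,\sigma_n$ are revealed one at a time. A *schedule* is a vector with entries $x_t\in[0,1]$ and $\sum_t x_t=z$. Sums over $t$ range over the job's offers.

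Jobs $j=1,\dots,J$ and their offers are arbitrary. As in [13], jobs share no capacity and do not move prices. The window of job $j-d$ has closed by the time job $j$ arrives, and $d\ge1$ and $J$ are known. Unlike [13], we do not allow a job to be dropped, and we take prices to be constant within a slot.

**Costs.** We consider two settings.

* *Sealed bids.* The learner bids before seeing $p_t$, obtains the instance if $p_t$ is at most its bid, and then sees $\sigma_t$. The cost is $C_j(x)=\sum_t p_tx_t$.
* *General costs.* The learner sees $\sigma_t$ and then chooses $x_t\in[0,1]$. The cost $C_j$ is any convex function on real vectors that is 1-Lipschitz in $\ell_1$. Its subgradients become available when the window closes. After scaling, this covers charges known only in retrospect, and start-up costs such as $\sum_t(x_t-x_{t-c})_+$.

**Bid tables.** A table $\pi$ lists real bids $b_t(r,\kappa)$. With $r$ units of work left, it buys offer $t$ if $p_t\le b_t(r,\kappa_t)$. There are two exceptions: it never buys when $r=0$, and it always buys when $r=n-t+1$. The table is *monotone* if $b_t(r,\kappa)$ is nondecreasing in $r$.

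Equivalently, a monotone table is given by integers $h_t(\kappa,p)\in[0,n-t]$ that are nondecreasing in $p$. Starting from $r_{t_0-1}=z$, it acts by
$$x^\pi_t=\mathbf 1\{r_{t-1}>h_t(\sigma_t)\},\qquad r_t=r_{t-1}-x_t^\pi. \tag{1}$$

The ingredients of the fixed-bid policies of [13] are all monotone tables: a fixed bid, a switch to on-demand near the deadline, and a fixed on-demand share.

The class also contains the optimal policy for the cost $\sum_t p_tx_t$ whenever the law of the next offer depends on the past only through $(t,\kappa_t)$. Indeed, the expected future cost $W_t(r,\kappa)$ is convex in $r$ by backward induction, and the optimal bid is $W_t(r,\kappa)-W_t(r-1,\kappa)$. This is the classical argument from revenue management [12].

**Regret.** If the learner uses schedule $x_j$ for job $j$, its average regret per offer is
$$\mathrm{Reg}=\frac1{nJ}\Big(\sum_j C_j(x_j)-\min_{\pi\text{ monotone}}\sum_j C_j(x_j^\pi)\Big).$$
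The learner must finish every job on time. It need not follow a table itself.

## 3 The Online Learning Algorithm

We give an overview of the algorithm, derive its components, and then state the guarantees.

**Algorithm Overview.** At each offer the algorithm computes a score by comparing the current history with the histories of earlier jobs. With general costs, the score predicts a good table's decision. With sealed bids, it predicts that table's remaining work, and the algorithm bids in proportion to how far it lags behind. When a window closes, the algorithm takes a gradient step on a convex surrogate cost $\ell_j$.

> **ALGORITHM 1: Kernel bidding**
>
> **Input:** step size $\theta$; for sealed bids, also $\delta\in(0,1)$.
>
> For each offer $t$ of each job $j$:
> 1. Compute the score $y_t=-\theta\sum_{i\le j-d}g_{i,t}\,Q_t(i,j)$.
> 2. Choose a tentative decision $\bar x_t$.
>    * *General costs:* $\bar x_t$ is the point of $[0,1]$ nearest to $y_t$.
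>    * *Sealed bids:* $\bar x_t=\mathbf 1\{p_t\le(\rho_{t-1}/n-y_t)/\delta\}$, where $\rho_{t-1}=z-\sum_{u<t}\bar x_u$.
> 3. With $r$ units of work actually left, let $x_t$ be the point of $[\max(0,r-n+t),\min(1,r)]$ nearest to $\bar x_t$.
>
> When the window closes, store a subgradient $g_j$ of $\ell_j$ at $y$. Set $g_{j,t}=0$ for $t<t_0$.

With sealed bids, the interval in Step 3 is $[0,1]$, $\{0\}$ or $\{1\}$, and is known in advance. So Steps 2 and 3 amount to placing one bid.

**Derivation of the Algorithm.** Let $q=1+\lceil\log_2m\rceil$. The rank of each price lies in exactly $q$ dyadic subintervals of $\{1,\dots,2^{q-1}\}$. For two offers with the same signal, let $\omega(\sigma,\sigma')$ be $1/q$ times the number of these intervals that contain both ranks. Set $\omega=0$ if the signals differ or if either offer precedes its job's arrival. For two jobs, define
$$k_t=\frac14\Big(1+\frac{zz'}{n^2}+\sum_{1\le u<t}w_{t-u}\,\omega(\sigma_u,\sigma'_u)\Big),\qquad w_l=\frac1{2n}+\frac1{2l(1+\ln n)} .$$
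This is a positive semidefinite kernel bounded by $3/4$. We use
$$Q_t=\frac1{1-k_t}\ \ \text{(sealed bids)},\qquad Q_t=\frac{\mathbf 1\{\sigma_t=\sigma_t'\}}{1-k_t}\ \ \text{(general costs)}.$$
Both kernels are bounded by 4. The norm of a function "under" a kernel means its norm in the reproducing kernel Hilbert space. Since $1/(1-k_t)=\sum_{e\ge0}k_t^e$, the norm of a product under $1/(1-k_t)$ is at most the product of the factors' norms under $k_t$. This way of capturing polynomials is from [17].

For general costs, the surrogate is
$$\ell_j(y)=C_j(y)+2\sum_t\mathrm{dist}(y_t,[0,1])+\Big|\sum_ty_t-z\Big| .$$
For sealed bids it is
$$\ell_j(y)=\min_{\text{schedules }x'}\ \sum_tp_tx'_t+\frac1\delta\sum_t\Big|y_t-\frac{r'_{t-1}}n\Big|,\qquad r'_t=z-\sum_{u\le t}x'_u .$$
Both are convex. Their Lipschitz constants in $\ell_1$ are at most $4$ and $1/\delta$, respectively.

Each job takes $\mathrm{poly}(n,J,\log Km)$ arithmetic operations and one subgradient computation. For sealed bids, that computation is a linear program with $O(n)$ variables and constraints.

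**Theoretical Guarantees.** All constants hidden by $O(\cdot)$ are absolute.

**Theorem 1 (sealed bids).** *Let $\varepsilon\in(0,1)$ and $n\ge24/\varepsilon^2$. With $\delta=\varepsilon/2$ and $\theta=1/\sqrt{dJ}$, Algorithm 1 satisfies, on every input,*
$$\mathrm{Reg}\le\varepsilon+(2K\log_22m)^{O(\varepsilon^{-38})}\sqrt{d/J}.$$

**Theorem 2 (general costs).** *Let $\Lambda=\ln(K\ln(mn))$. With $\theta=\sqrt{m/(dJ)}$, Algorithm 1 satisfies, on every input and for all $\varepsilon\in(0,1)$ simultaneously,*
$$\mathrm{Reg}\le\varepsilon+\exp\!\big(O(\varepsilon^{-19}\Lambda^5\sqrt{\ln n})\big)\sqrt{dm/J}.$$
*In particular, for fixed $\varepsilon$ and $K$, regret $2\varepsilon$ is reached with $dm\cdot(mn)^{o(1)}$ jobs.*

The lower bounds use two assumptions. The *LPN assumption* (see [7]) is that no polynomial-time algorithm distinguishes, with constant advantage, uniform examples labeled by a parity with noise rate $0.1$ from randomly labeled ones. The *random SAT assumption* of [8] is that, for some $f(k)\to\infty$, refuting random $k$-SAT formulas with $v$ variables and $v^{f(k)}$ clauses is hard.

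**Theorem 3 (limits).** *The following hold for randomized learners, already with $K=1$.*

*(a) With general costs, even $n\ge8m$ and $J\le dm$, every learner has expected regret at least $1/16$ on some input.*

*(b) Suppose regret is measured against all tables, monotone or not, and $m=3$. For infinitely many $n$, every learner has expected regret at least $1/10$ on some input whenever $J\le dn/1005$. Under the LPN assumption, no learner guarantees expected regret $1/20$ with $\mathrm{poly}(n)$ time and jobs.*

*(c) Under the random SAT assumption, no learner guarantees expected regret $\varepsilon$ against monotone tables with $\mathrm{poly}(n,1/\varepsilon)$ time and jobs, even for $m=3$.*

*Parts (b) and (c) hold in both cost settings.*

## 4 Analysis

Section 4.1 reduces Theorems 1 and 2 to approximating a table by functions of small norm. Sections 4.2–4.4 construct these functions, and Section 4.5 completes the two proofs. Section 4.6 proves Theorem 3.

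### 4.1 From scores to costs

**Lemma 1.** *Suppose each $\ell_j$ is $V$-Lipschitz in $\ell_1$, and each $f_t$ has norm at most $B$ under $Q_t$. Let $y_j$ be the algorithm's scores on job $j$, and $f(j)$ the vector of values of the $f_t$ on that job. Then*
$$\frac1{nJ}\sum_j\big(\ell_j(y_j)-\ell_j(f(j))\big)\le\frac{B^2}{2\theta J}+4V^2\theta d .$$

*Proof.* This is the usual analysis of delayed gradient descent (cf. [16]). Fix $t$ and put $G_j=g_{j,t}Q_t(j,\cdot)$, so that $\|G_j\|\le2V$. Then
$$\sum_jg_{j,t}\big(y_{j,t}-f_t(j)\big)\le-\theta\sum_j\sum_{i\le j-d}\langle G_i,G_j\rangle+\frac{B^2}{2\theta}+\frac\theta2\Big\|\sum_jG_j\Big\|^2=\frac{B^2}{2\theta}+\frac\theta2\sum_{|i-j|<d}\langle G_i,G_j\rangle .$$
The last sum has fewer than $2dJ$ terms. Sum over $t$ and use convexity. ∎

**Lemma 2.** *With general costs, the algorithm's schedule satisfies $C_j(x)\le\ell_j(y)$. With sealed bids and $n\ge\delta^{-2}$, it satisfies $C_j(x)\le\ell_j(y)+\delta n$.*

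*Proof.* Step 3 always produces a schedule. If its first correction lowers a decision, the job is then finished and all later decisions are 0. If its first correction raises a decision, all later decisions are 1. So all corrections have the same sign, and
$$\|x-\bar x\|_1=\Big|\sum_t\bar x_t-z\Big|. \tag{2}$$
With general costs, this gives $\|x-y\|_1\le2\|\bar x-y\|_1+|\sum_t y_t-z|$, which proves the claim.

With sealed bids, fix any schedule $x'$ and put $e_t=\rho_t-r'_t$. Then $e_{t_0-1}=0$ and $\bar x_t-x'_t=e_{t-1}-e_t$. The bidding rule gives
$$p_t(\bar x_t-x'_t)\le\frac{\rho_{t-1}/n-y_t}{\delta}(\bar x_t-x_t')\le\frac{e_{t-1}(e_{t-1}-e_t)}{\delta n}+\frac1\delta\Big|y_t-\frac{r'_{t-1}}n\Big| .$$
The first terms on the right sum to at most $(n-e_n^2)/(2\delta n)$. By (2), the corrections cost at most $|e_n|\le e_n^2/(2\delta n)+\delta n/2$. These two amounts total at most $1/(2\delta)+\delta n/2\le\delta n$. Now minimize over $x'$. ∎

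### 4.2 A table and its shadow

Fix a monotone table and $\eta\le1/20$ with $1/\eta$ an integer. We compare the table's run on a job with a *shadow* run, which receives extra work at the small rate $\lambda=14\eta$.

We use continuous time $s\in[-2n,n]$. Let $h(s)=h_u(\sigma_u)$ for $s\in(u-1,u]$, and $h(s)=+\infty$ before the job arrives. Let $r(s)$ interpolate (1) linearly, with $r(s)=z$ before arrival. Since the $r_u$ and the thresholds are integers, almost everywhere
$$\dot r(s)=-x(s),\qquad x(s)=\mathbf 1\{r(s)>h(s)\}.$$
The shadow starts at $R(-2n)=z$ and follows $\dot R=\lambda-\xi$. Here $\xi$ equals $1$, $\lambda$ or $0$ according as $R>h$, $R=h$ or $R<h$. Thus, within each unit interval, $R$ moves toward $h$ and stays there if it arrives. Both $r$ and $R$ are 1-Lipschitz.

Whenever $R<r$ we have $\xi\le x$, because $\xi>0$ implies $r>R\ge h$. So $R-r$ increases whenever it is negative, and hence $R\ge r$ throughout. This in turn gives $\xi\ge x$. Integrating $\dot R-\dot r=\lambda-(\xi-x)$ yields
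$$0\le R-r\le3\lambda n,\qquad\int(\xi-x)\,ds\le3\lambda n. \tag{3}$$

Next we show that, seen from a typical time, both runs have nearly the same average slope across long ranges of scales. The number of *$\zeta$-jumps* of a sequence $v$ is the largest number of index pairs $i_1<i_1'\le i_2<i_2'\le\cdots$ with $|v_{i_l'}-v_{i_l}|>\zeta$ for all $l$.

We use Bishop's upcrossing inequality [6]. Let $T$ preserve a probability measure, let $g$ be integrable, and let $a<b$. Then the expected number of upcrossings of $[a,b]$ by the averages $\frac1k\sum_{i<k}g\circ T^i$ is at most $\mathbb E(g-a)_+/(b-a)$.

**Lemma 3.** *For every job, all but $\eta n$ of the times $\tau\in\{0,\dots,n-1\}$ are **regular**, in the following sense. For both $f=r$ and $f=R$, the sequence $(f(\tau-k)-f(\tau))/k$, $k=1,\dots,2n$, has $O(\eta^{-5})$ $(\eta^2/8)$-jumps.*

*Proof.* Apply Bishop's inequality to $g(u)=f(u-1)-f(u)\in[-1,1]$ and the backward cyclic shift on $\{-2n+1,\dots,n\}$. Cut $[-1,1]$ into $32/\eta^2$ intervals of length $\eta^2/16$. Summed over $\tau$, each interval is upcrossed $O(n/\eta^2)$ times. For each $\tau$, its downcrossings exceed its upcrossings by at most one. Every jump crosses one of the intervals, so there are $O(n/\eta^4)$ jumps in total. Apply Markov's inequality. ∎

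### 4.3 Separating conflicting certificates

The next lemma turns a small supply of certificates into a polynomial. It adapts the elimination idea of Ehrenfeucht and Haussler [9], and uses the Chebyshev approximation of conjunctions [15].

**Lemma 4.** *Let $\mathcal A$ and $\mathcal B$ be families of at most $S$ conjunctions each, on $M$ Boolean variables, with $S,M\ge2$. In each conjunction at most $\gamma\ge1$ literals are marked. Suppose every $A\in\mathcal A$ and $B\in\mathcal B$ contain a pair of opposite literals, at least one of which is marked.*

*Then there is a polynomial $P:\{0,1\}^M\to[0,1]$ such that $P\ge1-\eta$ on inputs satisfying a member of $\mathcal A$, and $P\le\eta$ on inputs satisfying a member of $\mathcal B$. Its degree is $O(\Delta\sqrt M\log(\Delta/\eta))$, where $\Delta=O(\gamma\log S\log M)$.*

*Proof.* We build a decision tree whose queries are conjunctions. It repeatedly deletes members known to be false. It outputs 0 if $\mathcal A$ becomes empty, and 1 if $\mathcal B$ does.

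Consider one round. By symmetry, assume that at least half of the surviving pairs $(A,B)$ conflict at a literal marked in $A$. Then at least a third of the $A$'s each conflict in this way with at least a quarter of the $B$'s. Call a literal *popular* if it occurs in at least a $1/(4\gamma)$ fraction of the $B$'s. Each of those $A$'s contains the negation of a popular literal.

Query the conjunction of all popular literals. If it is true, delete those $A$'s. Otherwise, find a false popular literal by binary search with $O(\log M)$ queries, and delete the $B$'s that contain it. In either case $|\mathcal A||\mathcal B|$ is multiplied by at most $1-1/(4\gamma)$. So the tree has depth at most $\Delta=O(\gamma\log S\log M)$.

Squaring a rescaled Chebyshev polynomial gives a polynomial $\psi$ of degree $O(\sqrt M\log(\Delta/\eta))$ with $\psi(0)=1$ and $0\le\psi\le\eta/\Delta$ on $[1,2M]$. Answer each query "true" independently with probability $\psi(\text{number of its false literals})$. Let $P$ be the probability that the tree then outputs 1. This is a polynomial of the stated degree. With probability at least $1-\eta$, all answers along the way are correct. ∎

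### 4.4 Locating a table's state with a polynomial

**Lemma 5.** *Fix a monotone table, a time $\tau\in\{0,\dots,n-1\}$, a real level $H$ and a resolution $L_0\in[1/8,n)$. There is a function $F$ of the job's size and its offers up to $\tau$, with values in $[0,1]$, such that for every job for which $\tau$ is regular,*
$$r(\tau)\ge H+2L_0\ \Rightarrow\ F\ge1-2\eta,\qquad R(\tau)\le H-2L_0\ \Rightarrow\ F\le2\eta .$$
*Put $N=\lceil\log_{1+\eta}(n/L_0)\rceil$ and $W=\min(1+\ln n,\ n/L_0)$. The norm of $F$ under $1/(1-k_{\tau+1})$ is at most*
$$\exp O\big(\eta^{-18}\sqrt N\,\log^4(N/\eta)\,\log(KqNW/\eta)\big). \tag{4}$$

*Proof.* Call the two cases *high* and *low*. We certify the high case by a coarse path just below $r$, and the low case by a coarse path just above $R$. The shadow's extra work leaves enough room to absorb rounding and sampling errors.

**Step 1: blocks and measurements.** Let $L_i=(1+\eta)^iL_0$, so that $n\le L_N<2n$. For $1\le i\le N$, let $I_i=(\tau-L_i,\tau-L_{i-1}]$, which has length $\eta L_{i-1}$. Let $\phi_i(v)$ be the fraction of $s\in I_i$ with $h(s)<H+vL_{i-1}$. It is nondecreasing in $v$.

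Let $\alpha_i$ and $\beta_i$ be the numbers
$$\frac{r(\tau-L_i)-H}{L_i}\qquad\text{and}\qquad\frac{R(\tau-L_i)-H}{L_i},$$
each clipped to $[-1,1]$.

In the high case, $\alpha_0=1$ and clipping can only lower $\alpha_i$, because $r$ is nonincreasing. We claim that
$$(1+\eta)\alpha_i\ge\alpha_{i-1}+\eta\phi_i(v)\qquad\text{for }v\le\alpha_{i-1}. \tag{5}$$
Indeed, $r\ge H+vL_{i-1}$ throughout $I_i$, so the table buys at every time counted by $\phi_i(v)$. Hence $r(\tau-L_i)-r(\tau-L_{i-1})\ge\eta L_{i-1}\phi_i(v)$. Dividing by $L_{i-1}$ proves (5) when $\alpha_i$ is not clipped. When $\alpha_i=1$, (5) is trivial.

In the low case, $\beta_0=-1$ and clipping can only raise $\beta_i$, because $R$ is 1-Lipschitz. We claim that
$$(1+\eta)\beta_i\le\beta_{i-1}+\eta\phi_i(v)-14\eta^2\qquad\text{for }v\ge\beta_{i-1}+2\eta. \tag{6}$$
Indeed, $R<H+vL_{i-1}$ throughout $I_i$, so $\xi>0$ only at times counted by $\phi_i(v)$. Hence $R(\tau-L_i)-R(\tau-L_{i-1})\le\eta L_{i-1}(\phi_i(v)-\lambda)$. This proves (6) when $\beta_i$ is not clipped. When $\beta_i=-1$, it follows from $\lambda\le1$.

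**Step 2: paths with few changes.** Each of $\alpha$ and $\beta$ has at most $G=O(\eta^{-5})$ $(\eta^2/2)$-jumps. To see this, let $f$ be $r$ or $R$, and put $E(L)=(f(\tau-L)-f(\tau))/L\in[-1,1]$. The sequence is the clipping to $[-1,1]$ of
$$E(L_i)+\mathrm{clip}_{[-2,2]}\big((f(\tau)-H)/L_i\big).$$
Each of its jumps is an $(\eta^2/4)$-jump of one of the two terms. The second term is monotone in $i$, so it has $O(\eta^{-2})$ such jumps. For the first term, only $O(\eta^{-2})$ indices have $L_i<32/\eta^2$. All other indices satisfy $|E(L_i)-E(\lceil L_i\rceil)|\le2/L_i\le\eta^2/16$, so regularity bounds the remaining jumps.

Let $\Gamma=\eta^2\mathbb Z\cap[-2,2]$. Round a sequence to $\Gamma$ lazily: start at the nearest grid point, keep the current point while it is within $\eta^2$, and otherwise move to the nearest one. Between consecutive roundings the sequence moves by more than $\eta^2/2$. We therefore get sequences $a,c\in\Gamma^{N+1}$, each changing value at most $G$ times, with
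$$|a_i-(\alpha_i-3\eta)|\le\eta^2,\qquad|c_i-(\beta_i+3\eta)|\le\eta^2 .$$
In particular, $a_i\le\alpha_i-2\eta$ and $c_i\ge\beta_i+2\eta$.

Define
$$D_i(v,v')=(1+\eta)v'-v-\eta\phi_i(v)+7\eta^2,$$
which decreases in $v$ and increases in $v'$. The shift by $3\eta$ changes $(1+\eta)v'-v$ by $3\eta^2$, and rounding changes it by at most another $3\eta^2$. Also $r(\tau-L_N)=z\le R(\tau-L_N)$. So (5) and (6) give
$$\text{high case:}\quad a_0>0,\quad D_i(a_{i-1},a_i)\ge\eta^2\ \text{ for all }i,\quad z\ge H+(a_N+2\eta)L_N; \tag{7}$$
$$\text{low case:}\quad c_0<0,\quad D_i(c_{i-1},c_i)\le-\eta^2\ \text{ for all }i,\quad z\le H+(c_N-2\eta)L_N. \tag{8}$$

**Step 3: certificates.** Consider the measurements $\phi_i(v)$ for $v\in\Gamma$, together with $\phi_0=z/n$. Estimate each one by the average $\hat\phi$ of $O(\eta^{-2}\log(N/\eta))$ bits that have it as their mean, with all bits independent. By Hoeffding's inequality, with probability at least $1-\eta$ every estimate has error less than $\eta$. Call the estimates *accurate* in that event.

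Let $\hat D_i$ be $D_i$ computed from the estimates. For $v,v'\in\Gamma$, define the Boolean variables
$$T_i(v,v')=\mathbf 1\{\hat D_i(v,v')\ge0\},\qquad Z(v)=\mathbf 1\{n\hat\phi_0\ge H+vL_N\}.$$
There are $M=O(N\eta^{-4})$ of them.

Now take *all* sequences $a,c\in\Gamma^{N+1}$ that have at most $G$ changes and satisfy $a_0>0>c_0$. Form the conjunctions
$$A_a=\bigwedge_{v\le a_N}Z(v)\ \wedge\ \bigwedge_i\ \bigwedge_{v\le a_{i-1},\,v'\ge a_i}T_i(v,v'),\qquad B_c=\neg Z(c_N)\ \wedge\ \bigwedge_i\neg T_i(c_{i-1},c_i).$$
If the estimates are accurate, then by (7) some $A_a$ holds in the high case, and by (8) some $B_c$ holds in the low case.

In each conjunction, mark the $T_i$-literals for those $i$ at which its sequence changes. In $B_c$, also mark $\neg Z(c_N)$. Every pair $A_a,B_c$ then conflicts at a marked literal:

* If $c_N\le a_N$, they conflict at $Z(c_N)$.
* Otherwise, since $c_0<a_0$, some $i$ has $c_{i-1}\le a_{i-1}$ and $c_i>a_i$. They conflict at $T_i(c_{i-1},c_i)$, and at least one of the two sequences changes at $i$.

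So Lemma 4 applies with $\gamma=O(G\eta^{-4})$ and $\log S=O(G\log(N/\eta))$. This gives $\Delta=O(\eta^{-14}\log^2(N/\eta))$. The resulting polynomial $P$ does not depend on the job. Let $F$ be the expectation of $P$ over the random bits. Both implications of the lemma follow.

**Step 4: the norm.** Each Boolean variable depends on the bits of a single estimate. So $P$, as a function of all $M'=\mathrm{poly}(N/\eta)$ bits, has degree
$$\nu=O\big(\eta^{-18}\sqrt N\log^4(N/\eta)\big).$$
It takes values in $[0,1]$, so its Fourier coefficients are at most 1 in absolute value. Taking expectations shows that $F$ is a sum of at most $(M'+1)^\nu$ terms. Each term is such a coefficient times a product of at most $\nu$ factors $1-2\phi$, where $\phi$ is a measurement.

It remains to bound the norms of the measurements under $k_t$, where $t=\tau+1$. The functions $1$ and $\phi_0$ have norm at most 2. For the others, write
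$$\phi_i(v)=\sum_{1\le u\le\tau}\mu_u\,\mathbf 1\{u\ge t_0,\ h_u(\sigma_u)<H+vL_{i-1}\},\qquad\mu_u=\frac{|I_i\cap(u-1,u]|}{|I_i|}.$$
For each signal, the indicator selects an initial segment of the prices. Such a segment is a disjoint union of at most $q$ dyadic intervals. So the indicator has squared norm at most $Kq^2$ under $\omega$.

If $\mu_u>0$, then $\mu_u\le1/(\eta L_{i-1})$ and $t-u<L_i+1\le10L_{i-1}$. Using either term of $w_{t-u}$ gives $\mu_u/w_{t-u}\le20W/\eta$. Therefore
$$\|\phi_i(v)\|^2\le4Kq^2\sum_u\mu_u^2/w_{t-u}\le80Kq^2W/\eta .$$
The product rule for norms now gives (4). ∎

### 4.5 Proofs of Theorems 1 and 2

Fix any monotone table $\pi$.

**Proof of Theorem 1.** Take $\eta=1/\lceil47/\delta^2\rceil$ and $L_0=\eta n$. The assumption on $n$ gives $L_0\ge1/8$ and $n\ge\delta^{-2}$. Let $f_t$ be the average of the functions of Lemma 5 at time $\tau=t-1$ and levels $H=\eta n,2\eta n,\dots,n$.

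Suppose $\tau$ is regular. Every level at most $r(\tau)-2\eta n$ has $F\ge1-2\eta$. By (3), every level at least $r(\tau)+44\eta n$ has $F\le2\eta$. Hence $|f_t-r_{t-1}/n|\le46\eta$. Including the irregular times, every job satisfies
$$\sum_t|f_t-r_{t-1}/n|\le47\eta n .$$
Taking $x'=x^\pi$ in the surrogate gives $\ell_j(f(j))\le C_j(x_j^\pi)+\delta n$.

Here $N=O(\eta^{-1}\log(1/\eta))$ and $W\le1/\eta$. So by (4), each $f_t$ has norm at most $B=(2K\log_22m)^{O(\eta^{-19})}$. Lemmas 1 and 2 give
$$\mathrm{Reg}\le2\delta+(B^2/2+4\delta^{-2})\sqrt{d/J}.$$
Since $\eta=\Theta(\varepsilon^2)$, the theorem follows. ∎

**Proof of Theorem 2.** Take $\eta=1/\lceil348/\varepsilon\rceil$. For each $t$ and each possible offer $\sigma$, let $F_{t,\sigma}$ be the function of Lemma 5 with
$$\tau=t-1,\qquad H=h_t(\sigma)+3/4,\qquad L_0=1/8 .$$
Put $f_t=\sum_\sigma\mathbf 1\{\sigma_t=\sigma\}F_{t,\sigma}$.

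If $x^\pi_t=1$, the high case holds. If $x_t^\pi=0$, the low case holds unless $R(t-1)>h_t(\sigma_t)+1/2$. In that exceptional event, $\xi-x=1$ during the first half of $(t-1,t]$. By (3), there are at most $6\lambda n=84\eta n$ exceptions. At most $\eta n$ times are irregular, and at every other time the error is at most $2\eta$. So, on every job,
$$\sum_t|f_t-x^\pi_t|\le87\eta n .$$
This is the imitation property announced in the introduction. Since $\ell_j$ is 4-Lipschitz and agrees with $C_j$ on schedules, we get $\ell_j(f(j))\le C_j(x_j^\pi)+\varepsilon n$.

Here $N=O(\eta^{-1}\ln n)$ and $W\le1+\ln n$. By (4), each $F_{t,\sigma}$ has norm at most $B_0=\exp O(\eta^{-19}\Lambda^5\sqrt{\ln n})$. So $\|f_t\|^2\le KmB_0^2$ under $Q_t$. Lemmas 1 and 2 give
$$\mathrm{Reg}\le\varepsilon+(KB_0^2/2+64)\sqrt{dm/J}. \qquad ∎$$

### 4.6 Proof of Theorem 3

A *batch* is a group of at most $d$ identical, simultaneous jobs. Different batches have disjoint windows.

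**(a)** Write $n=4m+2U$, so that $U\ge n/4$, and let $z=2m+U$. Use at most $m$ batches. Every offer of batch $i$ has the $i$-th lowest price. The window consists of $2m$ initial offers, $U$ pairs of offers, and $2m$ final offers.

The cost is linear. The first offer of pair $k$ has as its coefficient an independent fair bit $\chi_{i,k}$. All other coefficients are $1/2$. The bits are hidden until the window closes, so every learner has expected cost $z/2$ per job.

Consider the table whose thresholds at the $i$-th price are as follows:

* $U+2i$ on the initial offers;
* $U+2i-k+\chi_{i,k}$ and then $U+2i-k$ on pair $k$;
* $0$ on the final offers.

These lie in $[0,n-t]$ and are nondecreasing in $i$, so the table is monotone. It buys exactly one offer from each pair, and takes the first precisely when $\chi_{i,k}=0$. Its expected cost is $z/2-U/4$. The expected regret is therefore at least $U/(4n)\ge1/16$.

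In (b) and (c) the cost is $\sum_t p_tx_t$, with prices in $\{0,\frac12,1\}$. We let the learner see each price first and act fractionally, so the arguments cover both settings.

**(b)** Let $U=100(4k+1)$, $z=U$ and $n=4k+1+2U$. Encode an example $(e,y)\in\{0,1\}^k\times\{0,1\}$ as a job with five phases. For a set $S\subseteq\{1,\dots,k\}$, use the following non-monotone table.

| Phase | Offers | The table buys |
|---|---|---|
| 1 | for each $i$, two at price $1-e_i$ | if $i\in S$ and the price is 0 |
| 2 | one at price 0 | if the work done is $2 \bmod 4$ |
| 3 | for each $i$, two at price $e_i$ | if $i\in S$ and the price is 0 |
| 4 | $U$ at price $1/2$ | if the work done exceeds $2\lvert S\rvert$ |
| 5 | $U$ at price $y$ | until finished |

After Phase 3, the work done is $2|S|+\chi$, where $\chi=\sum_{i\in S}e_i \bmod 2$. So the table pays at most
$$U\big(\chi/2+(1-\chi)y\big)=U(y+|\chi-y|)/2 .$$
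Let $\hat yU$ be the amount the learner buys in Phase 4, before $y$ is revealed. The learner buys at most $U/100$ in the first three phases, so it pays at least $U(y+|\hat y-y|)/2-U/100$. Its excess cost on this job, divided by $n$, is at least
$$\big(|\hat y-y|-|\chi-y|-0.02\big)/4.02. \tag{9}$$

For the first claim, note that $k\ge n/1005$. Let batch $i\le k$ encode the $i$-th unit vector with an independent random label. Some $S$ fits all the labels, while $\mathbb E|\hat y-y|=1/2$. So (9) exceeds $1/10$ in expectation.

For the second claim, give the learner one job for each independent example. On noisy parities, expected regret $1/20$ and (9) force the average of $\mathbb E|\hat y-y|$ below $1/3$. On random labels, this average is $1/2$. Choosing a random job and accepting with probability $|\hat y-y|$ distinguishes the two cases with advantage $1/6$.

**(c)** Let $z=1$ and $n=k+1$. Encode $(e,y)$ by the prices $1-e_1/2,\dots,1-e_k/2,\ y$. The table that bids $1/2$ at times in $S$ and $0$ at other times is monotone. It pays $(y+|\chi-y|)/2$, where now $\chi=\bigvee_{i\in S}e_i$. A learner that buys a total of $\hat y$ in the first $k$ offers pays at least $(y+|\hat y-y|)/2$.

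Regret $\varepsilon$ therefore gives average prediction error within $2n\varepsilon$ of the best monotone disjunction. The standard online-to-batch conversion then learns such disjunctions agnostically in polynomial time. Adding negated coordinates and flipping the labels extends this to conjunctions. Daniely and Shalev-Shwartz [8] prove that no such learner exists under the random SAT assumption. ∎

## 5 Related literature

The closest work is [13], from which we take the problem and the delayed-feedback formulation. Wu, Loiseau and Hyytiä [18] design better parametric policies and select among them by online learning. Another line of work studies a single job under uncertain spot availability, through practical policies [19] and competitive ratios [5]. The benchmark in [5] is clairvoyant, and the resulting ratio grows with the gap between spot and on-demand prices.

Our problem is an episodic Markov decision process with adversarial transitions. Abbasi-Yadkori et al. [1] obtain low regret under adversarial transitions assuming uniform mixing, and their algorithm is efficient for policy classes of polynomial size. They also relate the general problem to noisy parity. Theorem 3(b) shows that this hardness survives when the only state is a job's remaining work. Theorems 1 and 2 give an exponentially large class that is tractable at fixed accuracy without any mixing assumption.

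Threshold policies are also learned in stochastic models of prophet inequalities and related problems [10, 11]. Xie, Ma and Xin [20] allow arbitrary correlation within a trajectory, and prove horizon-free generalization for time-varying base-stock levels. Their dependence on the accuracy is far better than ours. Their result is statistical, however, and concerns independent trajectories, uncapacitated orders and levels that do not react to an observed price. Our guarantees are adversarial and computationally efficient, for rate-limited policies that do react to prices.

Replacing a nonconvex class of feedback policies by a convex class of functions of past inputs is the central idea of online control. It was developed for strongly stable linear policies in [2], and has recently been applied to constrained storage [3]. Monotone tables are discontinuous and need not forget their past, so truncating the history does not work for them. Lemma 5 takes the place of that truncation. The rule of bidding in proportion to a backlog, and its quadratic potential in Lemma 2, come from Lyapunov optimization [14] and dual descent [4]. We are not aware of an earlier efficient algorithm that competes with all monotone tables on adversarial inputs.

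## 6 Conclusion

For jobs that must be completed and prices on a finite grid, the whole space of monotone bid tables can be learned efficiently to any fixed additive accuracy. Under the stated hardness assumptions, both monotonicity and a superpolynomial dependence on the accuracy are necessary. We have not determined the best such dependence, and our exponents are surely far from it. It also remains open whether similar guarantees hold when jobs may be abandoned or share a pool of reserved instances.
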